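# Sharp Sensitivity Analysis for Mediation under Every Type of Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the natural direct and indirect effects using only the two sensitivity parameters of Peña (2022), namely the largest and smallest risk of the outcome. Peña allowed exposure-outcome confounding and left the other types open. We treat all eight combinations of exposure-outcome, exposure-mediator and mediator-outcome confounding, for a mediator with any number of levels. In seven of them, the sharp bounds are simple. In the eighth, computing them is NP-hard, although they can be approximated in polynomial time. These results start from a reduction that holds in any causal graph. Finally, we consider a time-varying mediator and a time-to-event outcome, and obtain sharp bounds under unrestricted mediator-outcome confounding from a recursion whose cost is quadratic in the number of periods.

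## 1. Introduction

Even a randomized trial does not identify direct and indirect effects, because the mediator is not randomized. In an observational study, any pair among exposure, mediator and outcome may be confounded. Peña (2022), hereafter JP, proposed a sensitivity analysis that asks only for the largest and smallest risk of the outcome (see also Peña, 2024). He applied it to mediation under exposure-outcome confounding, and posed the other types as an open problem.

The closest earlier work follows two lines. Ding and VanderWeele (2016) and Ohnishi and Li (2026) allow mediator-outcome confounding, but need an unconfounded exposure and a parameter linking the confounder to the mediator. Parameter-free sharp bounds are known for a randomized exposure with one binary mediator (Sjölander, 2009) or two (Gabriel et al., 2023). Other discrete problems can be written as linear or polynomial programs (Sachs et al., 2023; Duarte et al., 2024; Bellot, 2026). However, the number of response types behind these programs is exponential in the number of mediator levels, and doubly exponential in the number of periods.

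This work answers JP's question. We first show that his parameters can be added to any graph by transforming the observed distribution. We then give sharp bounds for seven of the eight combinations of confounding, and prove that the eighth has no simple sharp bounds unless P = NP. Our last result covers a mediator measured repeatedly over time and a survival outcome. We know of no earlier sharp bounds for this setting under mediator-outcome confounding.

Our bounds contain Sjölander's and JP's bounds on the direct effect as special cases. They also show that JP's bounds on the indirect effect, although valid, are not arbitrarily sharp as he states. The sharp ones can exclude the null effect when his do not.

Section 2 gives the reduction. Sections 3 and 4 treat the seven tractable combinations and the intractable one. Section 5 covers time-varying mediators, Section 6 measured covariates, and Section 7 two examples. Section 8 discusses what remains open. The theorems are stated and proved in Appendix A.

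## 2. Bounds in Any Causal Graph

Consider a causal graph, read as a non-parametric structural equation model with independent errors. Let the outcome $D$ be binary and have no children. Let $r(x)$ be the probability that $D=1$ when its parents, measured and unmeasured, are set to $x$. The analyst specifies $m<M$ such that
$$m\le r(x)\le M\quad\text{for all }x. \tag{1}$$
We read $m$ and $M$ as limits that need not be reached, and take $m>0$ whenever we form ratios.

A model is *compatible* if it satisfies Equation 1 and produces the observed distribution. A valid bound is *sharp* if a compatible model attains it. We do not require positivity given the confounders. A little noise in the exposure and mediator restores it, so our sharp bounds are arbitrarily sharp in JP's sense.

Let $V$ denote the other measured variables. Define the *standardized distribution* by
$$\tilde p(v)=p(v),\qquad \tilde p(D=1\mid v)=\frac{p(D=1\mid v)-m}{M-m}. \tag{2}$$
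Algebraically, this is the correction for misclassification of Rogan and Gladen (1978). Theorem 1 shows that the following procedure is sharp: find the possible values of the counterfactual risks from $\tilde p$, ignoring Equation 1, and map each value $x$ to $m+(M-m)x$.

Applied to the bounds of Manski (1990), the procedure returns JP's bounds on the total effect. It applies equally to the instrumental variable bounds of Balke and Pearl (1997). It also allows any restriction on the other equations, so it combines JP's parameters sharply with a limit on the exposure-confounder association. Zhang et al. (2025) study one combination of this kind for a point exposure.

## 3. Bounds for Mediation

Consider the graph with edges $E\to Z\to D$ and $E\to D$. The exposure $E$ is binary, the mediator $Z$ has $K\ge2$ levels, and $p(e,z)>0$ for all $e,z$. Following Pearl (2001), define
$$\mu_0=p(D_{0Z_0}=1),\qquad \theta=p(D_{1Z_0}=1),\qquad \mu_1=p(D_{1Z_1}=1).$$
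The natural direct effect (NDE) contrasts $\theta$ with $\mu_0$, and the natural indirect effect (NIE) contrasts $\mu_1$ with $\theta$. The contrast is the risk ratio (RR) or the risk difference (RD).

We write ED, EZ and ZD for the three types of confounding. When one or two types are present, each has its own unmeasured confounder, and these are independent. When all three are present, we assume no independence.

Let $\mathbf Z=(Z_0,Z_1)$ and $\mathbf D=(D_{ez})_{e,z}$. After standardization, each graph is equivalent to the independence listed in Table 1. The graph clearly implies it. For the converse with one type, let the confounder be a copy of the two dependent blocks. With two types, let the confounders be copies of the two independent blocks, and draw the third block given them.

Write $\pi_e=p(E=e)$, $q_e(z)=p(z\mid E=e)$, $r_e(z)=\tilde p(D=1\mid e,z)$ and $a_+=\max(a,0)$. Define
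$$\rho_e=\sum_z q_e r_e,\qquad \eta=\sum_z q_0r_1,$$
$$\alpha=\max_z\,(q_0+q_1r_1-1)_+,\qquad \beta=\max_z\,(q_0+q_1(1-r_1)-1)_+,\qquad \gamma=\max_z\,(q_0+q_1-1)_+.$$

**Table 1.** Standardized risks. Here $w,x,y\in[0,1]$ and $t\in[\alpha,1-\beta]$. The function $\phi(z)$ takes values in $[0,1]$, and $\nu_0,\nu_1$ are distributions over the levels of $Z$. Row ED+ZD also requires $|x-y|\le1-\gamma$.

| Confounding | Independence | $\tilde\mu_0$ | $\tilde\theta$ | $\tilde\mu_1$ |
|---|---|---|---|---|
| None | mutual | $\rho_0$ | $\eta$ | $\rho_1$ |
| ED | $\mathbf Z\perp(E,\mathbf D)$ | $\pi_0\rho_0+\pi_1w$ | $\pi_1\eta+\pi_0\sum q_0\phi$ | $\pi_1\rho_1+\pi_0\sum q_1\phi$ |
| EZ | $\mathbf D\perp(E,\mathbf Z)$ | $\pi_0\rho_0+\pi_1\sum\nu_0r_0$ | $\pi_0\eta+\pi_1\sum\nu_0r_1$ | $\pi_1\rho_1+\pi_0\sum\nu_1r_1$ |
| ZD | $E\perp(\mathbf Z,\mathbf D)$ | $\rho_0$ | $t$ | $\rho_1$ |
| ED+ZD | $E\perp\mathbf Z$ | $\pi_0\rho_0+\pi_1w$ | $\pi_1t+\pi_0x$ | $\pi_1\rho_1+\pi_0y$ |
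| EZ+ZD | $E\perp\mathbf D$ | $\pi_0\rho_0+\pi_1w$ | $\pi_0t+\pi_1x$ | $\pi_1\rho_1+\pi_0y$ |
| All | none | $\pi_0\rho_0+\pi_1w$ | $x$ | $\pi_1\rho_1+\pi_0y$ |

To bound an effect, map a row back to the original scale and take the extreme values of the contrast. These occur at vertices. In row ED, it suffices to let $\phi$ be the indicator of an upper or lower level set of $q_1/q_0$, by the Neyman-Pearson lemma. In row EZ, it suffices to let $\nu_0$ and $\nu_1$ be point masses.

Theorem 2 shows that the resulting bounds are sharp, with one exception: row EZ+ZD is valid but need not be sharp when $K=2$. In that case $(E,\mathbf Z,\mathbf D)$ takes 128 values, and $E\perp\mathbf D$ is a linear constraint because $p(E)$ is known. So a linear or linear-fractional program of fixed size gives the sharp bounds.

Two consequences are worth noting. First, row ED gives the sharp interval
$$RD_{NIE}\in \pi_1RD^{obs}_{NIE}\pm\pi_0(M-m)\,\tau,$$
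where $RD^{obs}_{NIE}=\sum_z(q_1-q_0)\,p(D=1\mid E=1,z)$ and $\tau=\frac12\sum_z|q_1-q_0|$. Thus, for feasible $m$ and $M$, a nonzero observed indirect effect can be explained away exactly when $M-m\ge\pi_1|RD^{obs}_{NIE}|/(\pi_0\tau)$. JP's analysis of the total effect has no such threshold.

Second, under ZD confounding the data restrict $\theta$ beyond $[m,M]$ only if some level has $q_0(z)+q_1(z)>1$. This is typical when the mediator records an uncommon event.

## 4. Bounds under Exposure-Mediator and Exposure-Outcome Confounding

The remaining combination, EZ+ED, is equivalent to $\mathbf Z\perp\mathbf D$. Its graph is the unrelated confounders graph of Evans (2016) with the edge $Z\to D$ added. In the standardized model, let $Q_e(z)=p(Z_e=z)$. Then
$$\tilde\theta=\sum_zQ_0(z)\,p(D_{1z}=1),\qquad Q_0\ge\pi_0q_0,\qquad Q_1(z)\,p(D_{1z}=1)\ge\pi_1q_1(z)r_1(z).$$
The Cauchy-Schwarz inequality, applied to both outcome levels, gives the valid bounds
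$$\pi_0\pi_1\Big(\sum_z\sqrt{q_0q_1r_1}\Big)^2\le\tilde\theta\le1-\pi_0\pi_1\Big(\sum_z\sqrt{q_0q_1(1-r_1)}\Big)^2.$$

Theorem 3 shows that computing the sharp upper bound on the direct effect is NP-hard. Hence no formula that can be evaluated in polynomial time is sharp here, unless P = NP. Bounding counterfactuals was known to be hard in graphs of growing size (Zaffalon et al., 2024). Our graph is fixed and has three measured variables, two of them binary. Theorem 4 shows that bounds which are sharp up to a fixed tolerance, in JP's sense, can still be computed in polynomial time.

## 5. Bounds for Time-Varying Mediators

Now consider $T$ periods. In each period, the mediator is measured in those who are still event-free, and then the event may occur. The possible mediator histories form a finite tree, with at most $K$ branches at each node and at least two at the root.

Let $Z_e$ be the mediator path under exposure $e$, were the individual to remain event-free. The hazard $\lambda(e,h,U)$ may depend arbitrarily on the exposure, the mediator history $h$ and the confounders $U$, subject to $m\le\lambda\le M<1$. As in Didelez (2019) and Vansteelandt et al. (2019), let
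$$\theta=1-\mathbb E\prod_{k=1}^T\big(1-\lambda(1,Z_{0,\le k},U)\big),$$
and let $\mu_e$ be the risk by period $T$ under exposure $e$. Theorem 1 does not apply, because earlier events decide who is observed later.

For a history $h$ of length $k$, define
$$s_e(h)=\frac{p(h,\text{ event-free after period }k-1\mid E=e)}{(1-m)^{k-1}},\qquad s_e^+(h)=\frac{p(h,\text{ event-free after period }k\mid E=e)}{(1-m)^k}.$$
Let $s_e^+(\emptyset)=1$, and let $h^-$ be $h$ without its last entry. Set
$$f_e(h)=s_e(h)-s_e^+(h),\qquad g_e(h)=s_e^+(h^-)-s_e(h),\qquad \Delta=\frac{M-m}{1-m}.$$
Thus $f_e$ measures the events in excess of hazard $m$, and $g_e$ measures those whose mediator departs from $h$ in period $k$. The parameters are feasible when every observed hazard lies in $[m,M]$, that is, when $0\le f_e\le\Delta s_e$.

The data constrain $\theta$ only through individuals whose two mediator paths still agree. The following recursion tracks them with a Lorenz-type curve. Its value $N(x)$ is their surviving mass under exposure, after a part with surviving mass $x$ under non-exposure has been discarded.

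**Recursion.** Start with $N(x)=(1-x)_+$ for $x\ge0$, $H=1$ and $h=\emptyset$. Repeat $T$ times:

1. Extend $h$ by a level that maximizes $N(g_0)-g_1$. Replace $N(x)$ by $(N(x+g_0)-g_1)_+$.
2. Let $n=N(0)$.
   - For the upper bound, set $d=\min(\Delta n,f_1)$ and replace $H$ by $(1-\Delta)H+\Delta n-d$.
   - For the lower bound, set $d=(f_1-\Delta(s_1-n))_+$ and replace $H$ by $H-d$.
3. Replace $N(x)$ by $\max\{(1-\Delta)N(\hat x),\,N(\hat x)-d\}$, where $\hat x=\min\{x/(1-\Delta),\,x+f_0\}$.

Return $1-(1-m)^TH$. Here $s_e$, $f_e$ and $g_e$ are evaluated at the extended history. Call the two outputs $\theta^-$ and $\theta^+$. One evaluation of $N$ takes $O(T)$ operations, so the recursion takes $O(KT^2)$.

Theorem 5 shows that $\theta^-$ and $\theta^+$ are sharp when the exposure is randomized. Then $\mu_0$ and $\mu_1$ are identified, so the bounds on both natural effects are sharp too. The theorem also gives sharp bounds on $\theta$ when the exposure is confounded as well.

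## 6. Conditioning and Averaging over Covariates

Suppose that the graph holds within each level $c$ of some categorical baseline covariates, with limits $m_c$ and $M_c$. The models for different levels can be chosen separately. Therefore, the sharp bounds on a marginal risk difference are the averages of the conditional ones. The sharp upper bound on the marginal $RR_{NDE}$ is the unique $R$ such that
$$\sum_cp(c)\max\,(\theta_c-R\,\mu_{0,c})=0,$$
where each maximum is over the compatible models for that level. The other ratio bounds are analogous.

## 7. Numerical Examples

Both examples are hypothetical. Let $\pi_1=0.8$, $q_0=(0.9,0.05,0.05)$ and $q_1=(0.7,0.1,0.2)$. Let the observed risks be $(0.15,0.2,0.3)$ among the unexposed and $(0.4,0.5,0.6)$ among the exposed. Take $m=0.1$ and $M=0.6$. Then $\alpha=0.32$, $\beta=0.18$ and $\gamma=0.6$.

**Table 2.** Sharp bounds on the risk differences, in percentage points.

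| Confounding | NDE | NIE |
|---|---|---|
| None | 25.5 | 3.5 |
| ED | [−16.0, 34.0] | [0.8, 4.8] |
| EZ | [25.1, 29.1] | [−12.3, 7.7] |
| ZD | [10.0, 35.0] | [−6.0, 19.0] |
| ED+ZD | [−28.4, 41.6] | [−8.8, 19.2] |
| EZ+ZD | [−38.0, 47.0] | [−20.2, 34.8] |
| All | [−41.2, 48.8] | [−22.0, 38.0] |

Under ED confounding, JP's interval for $RR_{NIE}$ is $[0.84,1.36]$. The sharp interval is $[1.02,1.13]$.

Next, consider a two-period trial whose mediator is an irreversible complication. Its probability per period is 0.05 among controls and 0.10 among the treated. The observed hazards are also 0.05 and 0.10, with or without the complication. For $m=0$ and $M=0.2$, the recursion gives $0.134\le\theta\le0.244$. Since $\mu_0=0.0975$ is identified, $1.37\le RR_{NDE}\le2.51$, however strongly the confounders affect the mediator.

## 8. Discussion

JP's two parameters yield simple and sharp bounds for mediation in seven of the eight combinations of confounding. The exception is the combination that rules out mediator-outcome confounding and nothing else. The same two parameters suffice for a time-varying mediator and a survival outcome.

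Some questions remain open. Our hardness result concerns exact computation of the direct effect bounds, and the algorithm in Theorem 4 is of theoretical interest only. For survival outcomes with a confounded exposure, we prove sharpness for $\theta$ but not for its contrasts. One could also assume three independent confounders, one per pair. That model lies between rows ED+ZD and All, so Table 1 solves it when $\gamma=0$, but we have not solved it when $\gamma>0$. Finally, we have not addressed sampling uncertainty.

## Appendix A: Theorems

**Theorem 1.** *In the setting of Section 2, restrict the equations and errors of the variables other than $D$ in any way. Consider any vector of counterfactual risks of $D$, possibly nested. Its set of values over the compatible models is the image, under $x\mapsto m+(M-m)x$ in each coordinate, of its set of values over the models that produce $\tilde p$ and need not satisfy Equation 1.*

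*Proof.* Fix the other equations and errors. The map $r\mapsto\tilde r=(r-m)/(M-m)$ is a bijection from the $[m,M]$-valued functions onto the $[0,1]$-valued ones. Each such function is realized by thresholding a uniform error. Since $D$ has no children, the map changes no other variable, factual or counterfactual.

Let $F$ be an event determined by those variables, and let $X$ be a factual or counterfactual value of the parents of $D$. The error of $D$ is independent of both, so
$$p(F,D_X=1)=\mathbb E[1_F\,r(X)]=m\,p(F)+(M-m)\,\mathbb E[1_F\,\tilde r(X)].$$
Taking $F=\{V=v\}$ and $X$ factual shows that $r$ produces $p$ if and only if $\tilde r$ produces $\tilde p$. Taking $F$ to be the sure event gives the relation between the risks. ∎

The next lemma is a standard fact about couplings.

**Lemma 1.** *Any distributions $q_0,q_1$ on a finite set have a coupling $(X_0,X_1)$ with $p(X_0=X_1=z)=(q_0(z)+q_1(z)-1)_+$ for all $z$. This quantity is positive for at most one $z$.*

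*Proof.* The second claim holds because $\sum_z(q_0+q_1)=2$. If the quantity is positive at $z^*$, pair all the other levels of each variable with level $z^*$ of the other variable, and put the remaining mass on $(z^*,z^*)$. Otherwise, a coupling that avoids the diagonal exists by the max-flow min-cut theorem. Indeed, $q_0(z)\le1-q_1(z)$ for each $z$, and any set of two or more levels can reach every level. ∎

**Theorem 2.** *Each row of Table 1 other than EZ+ZD is exactly the set of compatible values of $(\tilde\mu_0,\tilde\theta,\tilde\mu_1)$. Row EZ+ZD contains that set, and gives sharp bounds on both natural effects when $K\ge3$.*

*Proof.* By Theorem 1, we work with $\tilde p$ and ignore Equation 1.

*Rows without ZD.* Row None is the mediation formula. In row ED, the data are equivalent to $p(E=e)=\pi_e$, $Z_e\sim q_e$ and $p(D_{ez}=1\mid E=e)=r_e(z)$. They leave $\phi(z)=p(D_{1z}=1\mid E=0)$ and $p(D_{0z}=1\mid E=1)$ free. In row EZ, the data are equivalent to $p(E=e)=\pi_e$, $p(D_{ez}=1)=r_e(z)$ and $p(Z_e=z\mid E=e)=q_e(z)$. They leave $\nu_e(z)=p(Z_e=z\mid E=1-e)$ free. In both rows,
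$$p(D_{eZ_{e'}}=1)=\sum_zp(D_{ez}=1)\,p(Z_{e'}=z),$$
which gives the entries.

*Validity of the rows with ZD.* The entries for $\tilde\mu_e$ follow from consistency, together with randomization in row ZD. If $E\perp\mathbf Z$, then $Z_0\sim q_0$ among the exposed. Hence, for each $z$,
$$p(D_{1Z_0}=1\mid E=1)\ge p(Z_0=z,Z=z,D=1\mid E=1)\ge q_0(z)+q_1(z)r_1(z)-1.$$
The same argument for $D=0$ shows that this probability lies in $[\alpha,1-\beta]$. Moreover, $p(Z_0=Z_1\mid E=0)\ge\gamma$. So $x=p(D_{1Z_0}=1\mid E=0)$ and $y=p(D_{1Z_1}=1\mid E=0)$ differ by at most $1-\gamma$.

If $E\perp\mathbf D$, then $p(D_{1z}=1\mid E=0)\ge q_1(z)r_1(z)$, and likewise for $D_{1z}=0$. Intersecting with $\{Z_0=z\}$ shows that $p(D_{1Z_0}=1\mid E=0)\in[\alpha,1-\beta]$.

*Attainability.* Draw $(X_0,X_1)$ as in Lemma 1. Attach bits $Y_e$ so that $(X_e,Y_e)\sim\tilde p(Z,D\mid E=e)$, all independently of $E$. If $\gamma>0$, the event $\{X_0=X_1\}$ is a part of size $\gamma$ of $\{X_1=z^*\}$. So we can give $p(X_0=X_1,Y_1=1)$ any value in $[\alpha,\gamma-\beta]$. This also holds if $\gamma=0$, because then $\alpha=\beta=0$. Any model with $Z_E=X_E$ and $D_{EX_E}=Y_E$ produces $\tilde p$. We complete it as follows.

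- **ZD.** Set $Z_e=X_e$ and $D_{eX_e}=Y_e$ for both $e$. When $X_0\ne X_1$, let $D_{1X_0}$ be a coin with arbitrary bias. This adds any amount in $[0,1-\gamma]$ to $\tilde\theta$, so every $t\in[\alpha,1-\beta]$ occurs.
- **ED+ZD.** Set $Z_e=X_e$. Among the exposed, define the $D_{1z}$ as above and let the $D_{0z}$ be coins with bias $w$. Among the unexposed, $D_{1X_0}$ and $D_{1X_1}$ are arbitrary, except that they agree when $X_0=X_1$. This gives every $(x,y)$ with $|x-y|\le1-\gamma$.
- **All.** Choose $Z_{1-E}\ne Z_E$. Then $D_{0Z_0}$, $D_{1Z_0}$ and $D_{1Z_1}$ are distinct entries of $\mathbf D$, and the two unobserved ones are arbitrary.

For **EZ+ZD** with $K\ge3$, arrange that $p(X_0=X_1,Y_1=0)=\beta$. Let $X'$ be a level other than $X_0$ and $X_1$. Set $D_{0X_0}=Y_0$, and $D_{0z}=0$ for $z\neq X_0$. We use two models, both with $\mathbf D\perp E$.

- Set $D_{1X_1}=Y_1$, and $D_{1z}=1$ for $z\ne X_1$. Among the exposed, set $Z_0=X'$. Then $\tilde\theta=1-\pi_0\beta$ is maximal and $\tilde\mu_0=\pi_0\rho_0$ is minimal.
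- Let $J=X_1$ if $Y_1=0$, and $J=X'$ otherwise. Set $D_{1z}=1$ exactly when $z\ne J$. Choose $Z_0\ne J$ among the exposed, and $Z_1=J$ among the unexposed. Then $\tilde\theta=1-\pi_0\beta$ is maximal and $\tilde\mu_1=\pi_1\rho_1$ is minimal.

Exchanging the outcome labels gives the two opposite corners. ∎

**Theorem 3.** *Fix rationals $0<m<M<1$. Under EZ+ED confounding, it is NP-hard to decide whether the sharp upper bound on $RR_{NDE}$ is at least a given rational, even when the observed distribution is strictly positive. The same holds for $RD_{NDE}$.*

*Proof.* We reduce from Partition (Karp, 1972). Given positive integers $n_1,\dots,n_J$ with sum $S$, the question is whether some subset has sum $S/2$. Put $w_z=n_z/S$ and $\epsilon=1/(1000S^3)$.

The mediator has the levels $1,\dots,J$, called items, and two more levels, $*$ and $\circ$. Let $\tilde p$ be proportional to the following masses. The cells with $E=0$ and $D=1$ are empty.

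| Level | $E=1,D=0$ | $E=1,D=1$ | $E=0,D=0$ |
|---|---|---|---|
| item $z$ | $w_z$ | $0$ | $\epsilon w_z$ |
| $*$ | $\epsilon/2$ | $2-\epsilon/2$ | $1/2$ |
| $\circ$ | $0$ | $\epsilon^2$ | $\epsilon^2$ |

The total mass is $C=7/2+\epsilon+2\epsilon^2<4$. Inverting Equation 2 gives a strictly positive $p$. In a standardized model, let $Q_e(z)$ now be the mass of $\{Z_e=z\}$, and let $c(z)$ be the probability that $D_{1z}=0$. Since $\mathbf Z\perp\mathbf D$,
$$\Lambda:=C(1-\tilde\theta)=\sum_zQ_0(z)c(z).$$
We show that a partition yields a model with $\Lambda=\epsilon$ and $\tilde\mu_0=0$, and that $\Lambda\le\epsilon$ yields a partition. As $\mu_0\ge m$ always holds, it follows that $RR_{NDE}$ can reach $(M-(M-m)\epsilon/C)/m$ exactly when a partition exists. The same argument applies to $RD_{NDE}$. The suprema are attained, because the laws of $(E,\mathbf Z,\mathbf D)$ that satisfy $\mathbf Z\perp\mathbf D$ and produce $\tilde p$ form a compact set.

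*From a partition to a model.* Suppose that $\sum_{z\in I}w_z=1/2$. Set all $D_{0z}=0$. For items, let $D_{1z}$ equal a common fair coin $W$ if $z\in I$, and 0 otherwise. Let $c(*)=\epsilon/4$ and $c(\circ)=0$. Independently of $\mathbf D$, divide the population into three groups.

- The first is exposed exactly when $W=0$. It has $Z_0=*$, and $Z_1=z$ with mass $2w_z$ for each $z\in I$.
- The second is always exposed and has $Z_0=\circ$. Its $Z_1$ gives mass $w_z$ to each item outside $I$, mass 2 to $*$, and mass $\epsilon^2$ to $\circ$.
- The third is never exposed. Its $Z_0$ gives mass $\epsilon w_z$ to each item and mass $\epsilon^2$ to $\circ$. Its $Z_1$ is arbitrary.

This reproduces the masses above, and $\Lambda=\epsilon/4+\epsilon(1/4+1/2)=\epsilon$.

*From a model to a partition.* Suppose that $\Lambda\le\epsilon$. Let $I$ be the set of items with $c(z)<1-\epsilon$, and define
$$x=\sum_{z\in I}w_z,\qquad y=x+\tfrac12,\qquad Q=\sum_{z\in I}Q_1(z),\qquad v=Q_1(*)-2,\qquad u=y+2\epsilon-Q.$$
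Each $Q_1(z)$ is at least the exposed mass at $z$, and these values sum to $C$. Hence $0\le v\le u$ and $Q\le2$. Independence gives $Q_1(z)c(z)\ge w_z$ for items, and
$$c(*)\ge\frac{\epsilon}{4(1+v/2)}.$$

Next we bound $Q_0(*)$. Items have $c(z)\ge1/(4S)$, so the mass on which $Z_0$ is an item is at most $4S\epsilon$. Consider those with $Z_1\in I$ and $Z_0=\circ$. By independence, a fraction at least $\epsilon$ of them have $D_{1Z_1}=1$. These must be unexposed, so they fall in a cell of mass $\epsilon^2$. Thus $\{Z_1\in I,Z_0=\circ\}$ has mass at most $\epsilon$. All other exposed individuals with $Z_1\in I$ have $Z_0=*$, and so does an unexposed mass of $1/2$. Therefore $Q_0(*)\ge y-5S\epsilon$.

Items have $Q_0(z)\ge\epsilon w_z$. By the Cauchy-Schwarz inequality, those in $I$ contribute to $\Lambda/\epsilon$ at least
$$\frac{x^2}{Q}=x-\frac Q4+\frac{(x-Q/2)^2}{Q}\ge x-\frac Q4+\frac{(x-Q/2)^2}{2}.$$
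The final bound also holds if $I$ is empty. The other items contribute at least $1-x-\epsilon$. Level $*$ contributes at least $y/4-yv/8-5S\epsilon/4$. Adding these terms and using $yv/8\le3u/16$, we get
$$1\ge\frac\Lambda\epsilon\ge1+\frac u{16}+\frac{(x-Q/2)^2}2-3S\epsilon.$$
So $u\le48S\epsilon$ and $|x-Q/2|\le\sqrt{6S\epsilon}$. Since $x-\frac12=2(x-Q/2)-(u-2\epsilon)$,
$$\Big|x-\frac12\Big|\le2\sqrt{6S\epsilon}+48S\epsilon<\frac1{2S}.$$
As $x$ is a multiple of $1/S$, it equals $1/2$. ∎

**Theorem 4.** *Fix $\epsilon>0$. Under EZ+ED confounding, one can compute in polynomial time a finite set of triples with two properties. Every compatible $(\mu_0,\theta,\mu_1)$ is within $\epsilon$ of a triple in the set. Every triple in the set comes from a model that satisfies Equation 1 and whose observed distribution is within $\epsilon$ of $p$. Distances are in the $\ell_1$ norm.*

*Proof.* We work on the standardized scale, since mapping back does not increase distances. Given a model, write $E$ as a function of $\mathbf Z$, $\mathbf D$ and an independent error.

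Following Maurey's sampling argument, replace the law of $\mathbf D$ by the empirical law of $n=\lceil49/\epsilon^2\rceil$ independent draws. Each cell $\tilde p(e,z,d)$ is the mean of a function of $\mathbf D$ with values in $[0,p(Z_e=z)]$. Its expected absolute change is therefore at most $p(Z_e=z)/(2\sqrt n)$. That of each risk is at most $1/(2\sqrt n)$. So some sample changes the cells and the three risks by at most $7/(2\sqrt n)\le\epsilon/2$ in total.

The rest of the model matters only through $(Z_0,Z_1,F)$, where $F\in\{0,1\}^n$ lists the exposure under each draw. Round the law of this triple to multiples of $1/L$, preserving total mass, with $L=\lceil5K^22^n/\epsilon\rceil$. This changes that law by at most $\epsilon/5$, and so adds at most $\epsilon/2$ to the total change.

A rounded model is described level by level. Level $z$ has $2n$ outcome bits and the $2^{n+1}$ numbers $p(Z_e=z,F)$. The only links between levels are that $\sum_zp(Z_e=z,F)$ must be the same for both $e$, and must sum to one over $F$. These sums, the three risks and the distance to $\tilde p$ are all additive over $z$. The risks are multiples of $1/(nL)$.

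Run a dynamic program over the levels. Its state holds the partial sums and partial risks, and it stores the least partial distance to $\tilde p$. It has at most $(L+1)^{2^{n+1}}(nL+1)^3$ states, and $4^n(L+1)^{2^{n+1}}$ choices per level. Both numbers are polynomial in $K$. Return the risks of all final states that satisfy the links and have distance at most $\epsilon$. ∎

In the last theorem, the types of confounding have the meaning given in Table 1, with the random table of hazards $\lambda$ in place of $\mathbf D$.

**Theorem 5.** *In the setting of Section 5, with feasible $m$ and $M$, the sharp bounds on $\theta$ are*
$$\kappa\,\theta^-+(1-\kappa)\big(1-(1-m)^T\big)\quad\text{and}\quad\kappa\,\theta^++(1-\kappa)\big(1-(1-M)^T\big).$$
*Here $\kappa$ equals $1$, $\pi_1$, $\pi_0$ and $0$ under ZD, ED+ZD, EZ+ZD and All, respectively.*

*Proof.* Write $1-\lambda=(1-m)(1-\lambda')$, so that $0\le\lambda'\le\Delta<1$. Replacing $\lambda$ by $\lambda'$ divides every probability of surviving $k$ periods by $(1-m)^k$. So we work with $\lambda'$, for which the data are $s_e$ and $s_e^+$. We include $\mathbf Z$ in $U$, and begin with ZD.

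Let $h$ be the current history of the recursion, and let $A$ be the event that both $Z_0$ and $Z_1$ begin with $h$. Let $S_e$ be the measure on $A$ whose density is the probability, given $U$, of surviving the completed periods under exposure $e$. Both densities are positive. Write $S_e(\phi)=\int\phi\,dS_e$.

*Validity.* For a compatible model, define
$$N^\circ(x)=\inf\{S_1(1-\phi):0\le\phi\le1,\ S_0(\phi)\le x\}.$$
Then $n^\circ:=N^\circ(0)=S_1(A)$, and initially $N^\circ=N$.

When $h$ is extended, the part of $A$ where $Z_0$ departs has $S_0$-mass at most $g_0$. The part where only $Z_1$ departs has $S_1$-mass at most $g_1$. Extending a function $\phi$ by 1 on the former part and by 0 on the latter gives
$$N^\circ_{new}(x)\ge(N^\circ(x+g_0)-g_1)_+. \tag{3}$$

Let $d^\circ$ be the mass that $S_1$ then loses to events. Those outside $A$ with history $h$ under exposure have mass $s_1-n^\circ$. Hence
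$$f_1-\Delta(s_1-n^\circ)\le d^\circ\le\min(\Delta n^\circ,f_1). \tag{4}$$
A function with $S_0$-mass $a$ loses at most $\min(\Delta a,f_0)$. So if its new mass is at most $x$, its old mass was at most $\hat x$. A function with $S_1$-mass $a$ loses at most $\min(\Delta a,d^\circ)$. Therefore
$$N^\circ_{new}(x)\ge\max\{(1-\Delta)N^\circ(\hat x),\,N^\circ(\hat x)-d^\circ\}. \tag{5}$$
Let $H^\circ$ be the survival probability under exposure 1 along the path $Z_0$. Of this probability, $n^\circ$ lies on $A$ and loses $d^\circ$. The rest has hazard in $[0,\Delta]$. Thus
$$(1-\Delta)H^\circ+\Delta n^\circ-d^\circ\le H^\circ_{new}\le H^\circ-d^\circ. \tag{6}$$

Consider the upper bound. Since $N$ is non-increasing, $N(\hat x)\le n$, so replacing $d$ by $f_1$ leaves Step 3 unchanged. Equations 3-5 then give $N^\circ\ge N$ by induction. Hence
$$\Delta n^\circ-d^\circ\ge(\Delta n^\circ-f_1)_+\ge\Delta n-d,$$
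and Equation 6 gives $H^\circ\ge H$. So $\theta\le\theta^+$.

Consider the lower bound. Let $F$ be the sum of the values of $d$ so far, and let $Y=F+N$. Define $F^\circ$ and $Y^\circ$ likewise. Since $N(1)=N^\circ(1)=0$, we have $F=Y(1)$ and $F^\circ=Y^\circ(1)$. Step 1 and Steps 2-3 become, respectively,
$$Y_{new}(x)=\max\{Y(x+g_0)-g_1,\ Y(1)\},$$
$$Y_{new}(x)=\max\{Y(\hat x),\ (1-\Delta)Y(\hat x)+\Delta Y(0)+f_1-\Delta s_1\}.$$
By Equations 3-5, $Y^\circ$ satisfies the same relations with $\ge$. The right-hand sides are monotone in $Y$, so $Y^\circ\ge Y$ throughout. Equation 6 gives $H^\circ\le1-F^\circ\le1-F=H$. So $\theta\ge\theta^-$.

*Sharpness.* Let $U$ consist of a uniform variable on $[0,1]$ and independent randomizers. We build the model period by period, reproducing the data and maintaining one of two conditions:

- $A$ is null and $N\equiv0$.
- $A$ is an interval of positive length, and $N(x)$ is the $S_1$-mass that remains after deleting its longest left segment of $S_0$-mass at most $x$.

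It is enough to assign mediators on $A$ without exceeding the observed mass of any level in either arm. Those outside $A$ then receive levels at random, in proportion to the unused masses at their own history. Suppose that $A$ is not null. Step 1 has two cases.

*Case 1: the chosen level has $N(g_0)>g_1$.* The left segment of $S_0$-mass $g_0$ and the right segment of $S_1$-mass $g_1$ are disjoint, with an interval of positive length between them. Let only $Z_0$ depart on the left segment, and only $Z_1$ on the right one. Distribute the departures over the other levels in the observed proportions. The interval in between is the new $A$, and it has the curve prescribed by Step 1.

*Case 2: every level has $N(g_0)\le g_1$.* We make the two paths separate on all of $A$. Let $\sigma_e\ge S_e(A)$ be the observed surviving mass at the history before its extension. Let $q_e$ be the observed law of the next level there. If $q_0+q_1\le1$ at every level, apply Lemma 1 independently of the position in $A$.

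Otherwise, let $z^*$ be the level with $q_0^*+q_1^*>1$, where $q_e^*=q_e(z^*)$. With a probability $\phi$ that depends on the position, send $Z_1$ to $z^*$ and $Z_0$ elsewhere. With probability $1-\phi$, do the reverse. Other levels are drawn in the observed proportions. We need
$$\text{(a) }S_0(\phi)\le\sigma_0(1-q_0^*),\qquad\text{(b) }S_1(1-\phi)\le\sigma_1(1-q_1^*),$$
$$\text{(c) }S_0(1-\phi)\le\sigma_0q_0^*,\qquad\text{(d) }S_1(\phi)\le\sigma_1q_1^*.$$
Since $N(g_0)\le g_1$ at $z^*$, the indicator of a left segment satisfies (a) and (b). If (c) fails, move $\phi$ linearly towards 1 until (c) is an equality. This implies (a) and preserves (b). If (d) now fails, move $\phi$ towards the constant $1-q_0^*$, which satisfies (a), (c) and (d), until (d) is an equality. This preserves (a) and (c), and implies (b). The new $A$ is null, and Step 1 gives $N\equiv0$.

For Steps 2 and 3, give hazard $\Delta$ under non-exposure to the left segment of $A$ with $S_0$-mass $\min\{S_0(A),f_0/\Delta\}$. Give hazard $\Delta$ under exposure to the right segment with $S_1$-mass $d/\Delta$. All other hazards at $h$ on $A$ are zero. Those outside $A$ with history $h$ in arm $e$ receive the constant hazard that brings the total loss to $f_e$. This constant lies in $[0,\Delta]$, because $f_0\le\Delta s_0$ and $d$ satisfies Equation 4 with $n^\circ=n$. At all other histories, use the observed hazards.

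A left segment of $S_0$-mass $a$ now has mass $\max\{(1-\Delta)a,a-f_0\}$, which is at most $x$ exactly when $a\le\hat x$. A right segment of $S_1$-mass $a$ now has mass $\max\{(1-\Delta)a,a-d\}$. So the curve changes as in Step 3.

Finally, reset $\lambda'(1,\cdot,U)$ at every history that is not an initial part of $Z_1$. Use $\Delta$ for the upper bound and 0 for the lower bound. This does not affect the data, and it makes the relevant side of Equation 6 an equality in every period. Thus $\theta^+$ and $\theta^-$ are attained.

*Confounded exposure.* Within either exposure group, the risk that defines $\theta$ lies between $1-(1-m)^T$ and $1-(1-M)^T$.

Under ED+ZD, take a compatible model. Draw $\mathbf Z$, and then draw each $\lambda(e,\cdot)$ from its law given $\mathbf Z$ and $E=e$. With an independent exposure, this is a compatible ZD model. Its $\theta$ equals the original risk among the exposed, which therefore lies in $[\theta^-,\theta^+]$. For sharpness, take an extremal ZD model and replace $\lambda(1,\cdot)$ by $M$ or $m$ among the unexposed.

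Under EZ+ZD, draw $\lambda$, and then draw each $Z_e$ from its law given $\lambda$ and $E=e$. In the same way, the risk among the unexposed lies in $[\theta^-,\theta^+]$. For sharpness, take an extremal ZD model and, among the exposed, let $Z_0$ differ from $Z_1$ in the first period.

Under All, make both changes. ∎

## Appendix B: JP's Sensitivity Analysis

JP's Section 7 assumes ED confounding only. His bounds on $RR_{NDE}$ coincide with those from row ED of Table 1. In our notation, his lower bound on $RR_{NIE}$ is
$$\frac{m+(M-m)\,\pi_1\rho_1}{m+(M-m)(\pi_1\eta+\pi_0)}.$$
This uses $\phi\equiv0$ in the numerator and $\phi\equiv1$ in the denominator, although the same function enters both.

To see that the bound is not arbitrarily sharp, let $q_0=q_1$. Then $\eta=\rho_1$, so the bound is strictly below 1. By Theorem 2, however, $RR_{NIE}=1$ in every compatible model. Row ED is continuous in the observed distribution, so $RR_{NIE}$ also stays close to 1 for all nearby distributions.
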